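\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[remark]{Example}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\reals{\mathbb{R}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\Ball{\mathsf{B}}
\def\sd{\mathsf{d}}
\def\hH{\widehat{H}}
\def\tH{\widetilde{H}}
\def\tG{\widetilde{G}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Robustness of Archetypal Reconstruction\\ under Uniqueness Alone}
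\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Archetypal reconstruction factorizes a data matrix by finding $r$ `archetypes' that nearly enclose the data while staying close to their convex hull. Javadi and Montanari proved that this method is robust for non-separable data under a uniqueness condition, provided that the archetypes span a simplex and the noise is below a threshold. Their bound on the squared error contains a factor $r^5$.

In this paper we show that uniqueness suffices. The same estimator has error linear in the noise, at every noise level and for archetypes that span an arbitrary polytope. In particular, there can be more archetypes than dimensions. Where the earlier theorem applies, we improve its bound by a factor of order at least $r^3$.

For simplices we also prove a matching lower bound, valid for all estimators. This determines the minimax risk, up to universal constants, jointly in the number of archetypes, the uniqueness parameter, the internal radius of the data and the conditioning of the vertices.
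\end{abstract}

\section{Introduction}

Many unmixing problems ask to explain observations $x_1,\dots,x_n\in\reals^d$ as mixtures of a few unknown vectors $h_1,\dots,h_r$, called archetypes:
\begin{align}
x_i\approx\sum_{\ell=1}^r w_{i,\ell}h_\ell\,,\qquad w_{i,\ell}\ge 0\,,\qquad \sum_{\ell=1}^r w_{i,\ell}=1\,.\label{eq:mix}
\end{align}
Normalized non-negative matrix factorization is the best known instance. Every polytope with $r$ vertices that contains the data solves (\ref{eq:mix}), so a further principle is needed to select one. The usual choice is separability \cite{DS03,AGKM12}, which postulates that each archetype occurs among the data. Archetypal analysis \cite{CB94} makes a related choice by confining the archetypes to the convex hull of the data.

Javadi and Montanari \cite{JM20} instead select, among the enclosing polytopes, the one whose vertices are closest to the convex hull of the data. They call a factorization $\alpha$-unique if this objective grows at rate $\alpha$ away from the true archetypes $H_0\in\reals^{r\times d}$. Suppose that this holds, that the hull of the noiseless data contains an $(r-1)$-dimensional ball of radius $\mu$, and that each point is perturbed by at most $\delta$. Their main theorem\footnote{Numbering and constants refer to the arXiv version of \cite{JM20}. In \cite{BM24} the bound is quoted with the power $r^{9/2}$ in place of $r^5$. The corresponding power in Theorem \ref{thm:main} below is $r$.} bounds the squared error $\cL$ of their estimator $\hH$ by
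\begin{align}
\cL(H_0,\hH)\le 120^2\,\frac{r^5\sigma_{\max}^2}{\alpha^2\mu^2}\,\max\Big(1,\frac{\kappa^2}{r}\Big)\,\delta^2
\qquad\text{if}\quad \delta\le\frac{\alpha\mu}{30\,r^{3/2}}\,,\label{eq:JM}
\end{align}
where $\sigma_{\max}$ and $\kappa$ are the largest singular value and the condition number of $H_0$.

Which features of (\ref{eq:JM}) belong to the problem, and which come from its proof? The ball assumption excludes affinely dependent archetypes, the threshold excludes moderate noise, and there is no lower bound to compare with. We answer this question as follows.

\vspace{0.1cm}
\noindent{\bf Robustness under uniqueness alone.} We remove both the noise threshold and the ball assumption (Theorem \ref{thm:main}). For simplices, and for full-dimensional polytopes with any number of vertices, the squared error is at most of order $r\,\theta^2(R/\mu)^2\delta^2/\alpha^2$. Here $R$ is the diameter of the archetypes, $\mu$ is the inradius of the noiseless data within their own affine hull, and $\theta\le\sqrt2\,\kappa$ measures how flat the vertices are. Other polytopes cost at most a further factor of order $\log n$. The error is measured after a one-to-one matching of the archetypes.

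\vspace{0.1cm}
\noindent{\bf Optimality in all parameters.} For simplices, no estimator improves on this bound by more than a universal constant (Theorem \ref{thm:lower}). This holds, up to constants, throughout the range of $(r,\alpha,\theta,R/\mu)$ that non-separable data can have. In particular, the two geometric factors are both necessary, and they multiply.

\vspace{0.1cm}
\noindent{\bf Consequences of uniqueness.} Uniqueness itself forces a lower bound on $\mu$, so the guarantee can be stated in terms of $\alpha$ and $H_0$ only. It also forces $\alpha\le r^{-1/2}$ unless the data are separable (Proposition \ref{prop:structure}).

\section{The archetypal reconstruction estimator}

We write $\|\cdot\|$ for the Euclidean norm, and $\conv(V)$, $\aff(V)$ for the convex and affine hulls of the rows of a matrix $V$. For a vector $u$ and a matrix $U$ with rows $u_\ell$, let
\begin{align}
\cD(u,V)=\dist\big(u,\conv(V)\big)^2\,,\qquad \cD(U,V)=\sum_\ell\cD(u_\ell,V)\,.
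\end{align}
Let $X\in\reals^{n\times d}$ have rows $x_i$. The estimator of \cite{JM20} with tolerance $\tau\ge0$ is any solution $\hH_\tau\in\reals^{r\times d}$ of
\begin{align}
\text{minimize}&\quad \cD(H,X)\,,\label{eq:est}\\
\text{subject to}&\quad \cD(x_i,H)\le\tau^2\quad\text{for all } i\le n\,.\nonumber
\end{align}
The objective is coercive and the constraints are closed, so a solution exists whenever the problem is feasible.

Throughout, $r\ge2$ and the true archetypes are \emph{non-redundant}: none is a convex combination of the others. For such a matrix $H$, let $R(H)$ be the diameter of $\conv(H)$ and $\rho(H)$ its inradius within $\aff(H)$. We define the \emph{vertex condition number}
\begin{align}
\theta(H)=\min\Big\{\|U\|_{\rm op}\,:\;U\in\reals^{r\times d},\;\;\<u_\ell,h_\ell-h_j\>\ge R(H)\;\text{ for all } j\ne\ell\Big\}\,.\label{eq:theta}
\end{align}
It is at least one, and it is finite because each vertex can be strictly separated from the others. It is invariant under isometries and scaling. It is also upper semicontinuous: if $U$ is feasible for $H$, then $(1+o(1))U$ is feasible for $G\to H$.

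\begin{example}[Simplices]\label{ex:simplex}
Let the rows of $H$ be affinely independent, with barycentric coordinates $w_\ell(\cdot)$ on $\aff(H)$ and altitudes $a_\ell=1/\|\nabla w_\ell\|\le R$. Evaluating $\sum_\ell w_\ell=1$ at the incenter gives the identity below, and the choice $u_\ell=R\nabla w_\ell$ gives the bound on $\theta$:
\begin{align}
\frac1\rho=\sum_{\ell=1}^r\frac1{a_\ell}\,,\qquad \frac R\rho\ge\max(r,\theta)\,.\label{eq:simplex}
\end{align}
If the rows are linearly independent, then $a_\ell\ge\sigma_{\min}$, and we can take $U^{\sf T}=R\,H^{\dagger}$. Hence
\begin{align}
R\le\sqrt2\,\sigma_{\max}\,,\qquad\theta\le\sqrt2\,\kappa\,,\qquad R/\rho\le\sqrt2\,r\kappa\,.\label{eq:kappa}
\end{align}
\end{example}

\begin{example}[Dependent archetypes]
Let the rows of $H$ be the $r=2d$ vectors $\pm e_1,\dots,\pm e_d$. Then $R=2$ and $\rho=d^{-1/2}$, and the choice $U=2H$ gives $\theta\le2\sqrt2$. Affine dependence is thus compatible with well-conditioned vertices.
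\end{example}

\section{Robustness}

We adopt the model of \cite{JM20}:
\begin{align}
X=X_0+Z\,,\qquad X_0=W_0H_0\,,\qquad\max_{i\le n}\|z_i\|\le\delta\,.\label{eq:model}
\end{align}
The rows of $W_0\in\reals^{n\times r}$ are probability vectors, and the rows $z_i$ of $Z$ are otherwise arbitrary. We use the loss $\cL$ of that paper, together with a matching loss:
\begin{align}
\cL(H_0,H)=\sum_{\ell=1}^r\min_{j\le r}\|h_{0,\ell}-h_j\|^2\,,\qquad
\cM(H_0,H)=\min_{\pi}\sum_{\ell=1}^r\|h_{0,\ell}-h_{\pi(\ell)}\|^2\,,
\end{align}
where $\pi$ ranges over permutations. Since $\cL\le\cM$, we prove upper bounds for $\cM$ and lower bounds for $\cL$.

\begin{assumption}[Uniqueness \cite{JM20}]
For $\alpha>0$, the factorization $X_0=W_0H_0$ is \emph{$\alpha$-unique} if every $H\in\reals^{r\times d}$ whose convex hull contains $\conv(X_0)$ satisfies
\begin{align}
\cD(H,X_0)^{1/2}\ge\cD(H_0,X_0)^{1/2}+\alpha\big\{\cD(H,H_0)^{1/2}+\cD(H_0,H)^{1/2}\big\}\,.\label{eq:unique}
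\end{align}
\end{assumption}

From now on $R,\rho,\theta$ refer to $H_0$. Let $k$ be the dimension of $\aff(X_0)$, and let the \emph{internal radius} $\mu$ be the inradius of $\conv(X_0)$ within $\aff(X_0)$. The setting of \cite{JM20} is $k=r-1$. We place no restriction on $k$.

\begin{proposition}\label{prop:structure}
If $X_0=W_0H_0$ is $\alpha$-unique, then:
\begin{enumerate}
\item[(i)] $\aff(H_0)=\aff(X_0)$, and in particular $1\le k\le r-1$;
\item[(ii)] $\alpha\le1$, and $\alpha\le r^{-1/2}$ unless the factorization is separable;
\item[(iii)] $\alpha\rho^2/(2rR)\le\mu\le\rho$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:structure}. To state the main result, set
\begin{align}
\nu=\frac1k\,\min\big\{r,\;d,\;2k+4\log n\big\}\ge 1\,.
\end{align}
Thus $\nu\le2$ for simplices, and $\nu=1$ for full-dimensional data.

\begin{theorem}\label{thm:main}
Consider the model (\ref{eq:model}), where $X_0=W_0H_0$ is $\alpha$-unique.
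\begin{enumerate}
\item[(a)] For every $\delta\ge0$,
\begin{align}
\cM(H_0,\hH_\delta)\le120^2\,\nu\;\frac{r\,\theta^2R^2}{\alpha^2\mu^2}\;\delta^2\,.\label{eq:main}
\end{align}
\item[(b)] If $\delta\le\alpha\mu\rho/(84\sqrt r\,R)$, then (\ref{eq:main}) holds with $\rho$ in place of $\mu$.
\item[(c)] If $k=\min(r-1,d)$ and $\delta\le\mu/3$, then (\ref{eq:main}) holds, with $170$ in place of $120$, for $\hH_\tau$ with any feasible tolerance $\tau\le\delta$.
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} proves a stronger statement, which also covers approximate solutions of (\ref{eq:est}).

\begin{remark}
Let $H_0$ have linearly independent rows. By (\ref{eq:kappa}), the ratio of the bound (\ref{eq:main}) to the bound (\ref{eq:JM}) is at most $8r^{-3}\min(1,\kappa^2/r)$.

A second bound appears in \cite[Theorem 2]{JM20}. It requires $\delta\le\alpha\mu/(330\kappa r^{5/2})$, it depends on $\mu$, and it is never smaller than $120^2\kappa^2\max(r,\kappa^2)\,r^3\delta^2/\alpha^2$. Part (b) applies in the larger range $\delta\le\alpha\mu/(119\kappa r^{3/2})$ and gives at most $8\cdot120^2\kappa^4r^3\delta^2/\alpha^2$. Here the ratio is at most $8\min(1,\kappa^2/r)$.
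\end{remark}

\begin{remark}
Part (c) removes the need to know $\delta$. The smallest feasible tolerance is the least $\tau$ for which all the data lie within distance $\tau$ of an affine subspace of dimension $\min(r-1,d)$. It is a function of $X$, and it is at most $\delta$.
\end{remark}

\section{Optimality}

For a class $\cF$ of factorizations with given dimensions $n,r,d$, the minimax risk is
\begin{align}
\mathcal{R}(\cF,\delta)=\inf_{\hH}\;\sup_{(W_0,H_0)\in\cF}\;\sup_{\max_i\|z_i\|\le\delta}\;\cL\big(H_0,\hH(W_0H_0+Z)\big)\,.
\end{align}
The infimum runs over all maps $\hH:\reals^{n\times d}\to\reals^{r\times d}$, which may depend on $\cF$ and $\delta$. Let $\cF(\alpha,\Theta,\Gamma)$ consist of the $\alpha$-unique factorizations with affinely independent archetypes, $\theta\le\Theta$ and $R/\mu\le\Gamma$. We write $\asymp$ for equality up to universal constant factors.

\begin{theorem}\label{thm:lower}
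Let $r\ge4$, $d\ge r-1$, $n\ge r^2$, and
\begin{align}
0<\alpha\le\frac1{16\sqrt r}\,,\qquad\Theta\ge4\,,\qquad\Gamma\ge21\max(r,\Theta)\,.\label{eq:range}
\end{align}
Then, for every $\delta>0$,
\begin{align}
\mathcal{R}\big(\cF(\alpha,\Theta,\Gamma),\delta\big)\asymp\frac{r\,\Theta^2\,\Gamma^2}{\alpha^2}\,\delta^2\,.\label{eq:minimax}
\end{align}
Further, if $d\ge r$, the minimax risk over $\alpha$-unique factorizations with linearly independent archetypes, $\kappa\le2$ and $\sigma_{\max}/\mu\le2r$ is $\asymp r^3\delta^2/\alpha^2$. The estimator $\hH_\delta$ attains both rates.
\end{theorem}

The restrictions (\ref{eq:range}) only concern constants. By Proposition \ref{prop:structure} and (\ref{eq:simplex}), every non-separable member of the class has $\alpha\le r^{-1/2}$, $\theta\ge1$ and $R/\mu\ge\max(r,\theta)$. On the second class in the theorem, (\ref{eq:JM}) gives $r^7\delta^2/\alpha^2$, and the second bound of \cite{JM20} gives $r^4\delta^2/\alpha^2$.

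The proof, in Appendix \ref{app:lower}, shows where the factors come from. When $\alpha$ is small, the data can touch a facet in a narrow patch, so the facet can be tilted without being noticed. If the simplex is thin, this tilt moves a vertex far outward. If that vertex is also flat, it slides much farther sideways.

\section{Discussion}

We showed that the uniqueness condition is enough for the robustness of archetypal reconstruction, and that for simplices the estimator makes optimal use of it. The extension to dependent archetypes includes non-separable data: polygons with truncated corners are an example (Remark \ref{rem:polygon}). On the other hand, it was suggested in \cite{JM20} that $\alpha$ is typically of order one. Proposition \ref{prop:structure} shows that for non-separable data this is possible only if $r$ is bounded.

The outline of our upper bound is due to Javadi and Montanari \cite[Appendix B]{JM20}. They compare objective values, enlarge the estimate until it encloses the noiseless data, apply uniqueness, and use the pointedness of the vertices to pass from hulls to archetypes. We change three steps. We enlarge about the center of an inscribed ball, which needs no coordinates. We match all the vertices at once, which avoids a factor $\sqrt r$. Finally, we fold the part of the estimate that is orthogonal to the data back into $\aff(X_0)$, with both signs, so that uniqueness controls it too. This last step is what allows polytopes of any dimension. It uses a random projection in the manner of \cite{JL84}. The parameter $\theta$ is an operator-norm relative of the pointedness constant of \cite{JM20} and of the vertex separation conditions of \cite{AGKM12,BKK23}. The lower bound applies the usual two-point argument to a new construction.

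The closest later work is that of Behdin and Mazumder \cite{BM24}. They study a sparse variant of (\ref{eq:est}) without assuming (\ref{eq:unique}), and for separable data with few points their bound is smaller than that of \cite{JM20}. They also introduce the reverse loss $\cL(\hH,H_0)$, which $\cM$ dominates. The theorem of \cite{JM20} has been applied to topic models \cite{TLD23} and extended to partially observed data \cite{DM21}. Robustness without separability is also known under subset separability \cite{GZ15} and, for minimum-volume factorization, under an expanded scattering condition \cite{BGS25}. Those results concern other estimators and other assumptions. We are not aware of a published minimax lower bound under (\ref{eq:unique}).

Three questions remain open.
$(1)$ The classes in Theorem \ref{thm:lower} are scale invariant, and our hard instances have $R$ much larger than $\delta$. What is the minimax risk when $\delta/R$ is also prescribed?
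$(2)$ Is the factor $\nu$ needed when $k$ is much smaller than $r$, $d$ and $\log n$?
$(3)$ Like (\ref{eq:JM}), our guarantee concerns global or nearly global solutions of a non-convex problem. We do not address the cost of finding them.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

After fixing notation, we state a stability theorem for arbitrary matrices $H$, prove it, and deduce Theorem \ref{thm:main}. We use parts (i) and (ii) of Proposition \ref{prop:structure}, whose proofs do not depend on this appendix.

\subsection{Notations and definitions}

Write $K=\conv(X_0)$, $S=\conv(H_0)$ and $\cA=\aff(K)=\aff(S)$. After a translation, $\cA$ is a linear subspace. We denote by $\Ball(m)$ the closed ball of $\cA$ with center $0$ and radius $m$. Set
\begin{align}
F(H)=\cD(H,X_0)^{1/2}\,,\qquad F_0=F(H_0)\,,\qquad\sd(H,G)=\cD(H,G)^{1/2}+\cD(G,H)^{1/2}\,.
\end{align}
We call $H$ \emph{enclosing} if $K\subseteq\conv(H)$. Uniqueness says that $F(H)\ge F_0+\alpha\,\sd(H,H_0)$ for all enclosing $H$.

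The function $F$ is the Euclidean norm of the vector $(\dist(h_j,K))_{j\le r}$. It is therefore convex, and $1$-Lipschitz for the Frobenius norm. Since $K\subseteq S$, we have $F_0\le\sqrt r\,R$ and $\mu\le\rho\le R/2$. For the same reason $\|h_j-c\|\le\dist(h_j,K)+R$ for every $c\in S$, so that
\begin{align}
\Big(\sum_{j=1}^r\|h_j-c_j\|^2\Big)^{1/2}\le F(H)+\sqrt r\,R\qquad\text{for all }c_1,\dots,c_r\in S\,.\label{eq:trivial}
\end{align}

\subsection{Theorem statement}

\begin{theorem}\label{thm:stable}
Let $X_0=W_0H_0$ be $\alpha$-unique. Let $H\in\reals^{r\times d}$ and $\eps,\eta\ge0$ satisfy
\begin{align}
\max_{i\le n}\,\dist\big(x_{0,i},\conv(H)\big)\le\eps\,,\qquad F(H)\le F_0+\eta\,,\label{eq:near}
\end{align}
and put $E(m)=\eta+3\sqrt r\,R\,\eps/m$. Then
\begin{align}
\cM(H_0,H)^{1/2}\le\frac{17\sqrt\nu\,\theta}{\alpha}\,E(m)\label{eq:stable}
\end{align}
holds with $m=\mu$. If $E(\mu)\le\alpha\rho/12$, it also holds with $m=\rho$.
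\end{theorem}

\subsection{Proof}

\subsubsection{Lemmas}

The first lemma collects two standard facts.

\begin{lemma}\label{lem:ball}
Let $C\subseteq\cA$ be compact and convex, and let $c\in\cA$.
\begin{enumerate}
\item[(i)] If $c+\Ball(m)\subseteq C+\Ball(\eps)$ and $\eps\le m$, then $c+\Ball(m-\eps)\subseteq C$.
\item[(ii)] If $c+\Ball(m)\subseteq C$ and $\zeta\ge0$, then $C+\Ball(\zeta m)\subseteq c+(1+\zeta)(C-c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), compare support functions, which add under Minkowski sums. For (ii), convexity gives $c+(1+\zeta)(C-c)=C+\zeta(C-c)$.
\end{proof}

The next lemma turns closeness of convex hulls into a matching of the rows. It holds for any non-redundant $H_0$, and it provides one permutation for two matrices.

\begin{lemma}\label{lem:match}
Let $H^+,H^-\in\reals^{r\times d}$ and $P=(H^++H^-)/2$. Put
\[
D_1=\tfrac12\big\{\cD(H^+,H_0)^{1/2}+\cD(H^-,H_0)^{1/2}\big\}\,,\qquad D_2=\cD(H_0,P)^{1/2}\,.
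\]
There is a permutation $\pi$ such that the vector with entries $\Delta_\ell=\frac12\sum_\pm\|h^\pm_{\pi(\ell)}-h_{0,\ell}\|$ satisfies
\[
\|\Delta\|\le D_1+2\theta(D_1+D_2)\,.
\]
\end{lemma}
\begin{proof}
Let $U$ attain the minimum in (\ref{eq:theta}), and set $\psi_\ell(x)=\<u_\ell,h_{0,\ell}-x\>$. For a convex combination $x=\sum_jq_jh_{0,j}$ we have
\begin{align}
\psi_\ell(x)\ge R(1-q_\ell)\ge\|x-h_{0,\ell}\|\,.\label{eq:psi}
\end{align}
In particular, each $x\in S$ has $\psi_\ell(x)<R/2$ for at most one $\ell$.

Write $h_j^\pm=c_j^\pm+v_j^\pm$, where $c_j^\pm$ is the projection of $h_j^\pm$ onto $S$. Let $c_j$ and $v_j$ be the averages over the two signs. Then $P$ has rows $p_j=c_j+v_j$, with $c_j\in S$ and $\sum_j\|v_j\|^2\le D_1^2$.

Choose $j(\ell)$ to minimize $\psi_\ell(p_j)$. The function $\psi_\ell$ is affine and $\theta$-Lipschitz, and it vanishes at $h_{0,\ell}$. Hence $\psi_\ell(p_{j(\ell)})\le\theta\,\cD(h_{0,\ell},P)^{1/2}$, and
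\[
0\le t_\ell:=\psi_\ell(c_{j(\ell)})\le\theta\,\cD(h_{0,\ell},P)^{1/2}+|\<u_\ell,v_{j(\ell)}\>|\,.
\]
Even if several indices $\ell$ share the same $j(\ell)$, we have $\sum_\ell\<u_\ell,v_{j(\ell)}\>^2\le\sum_j\|Uv_j\|^2\le\theta^2D_1^2$. Therefore $\|t\|\le\theta(D_1+D_2)$.

The map $\ell\mapsto j(\ell)$ is injective on $I=\{\ell:t_\ell<R/2\}$. Extend it from $I$ to a permutation $\pi$. The quantity $\frac12\sum_\pm\|c^\pm_{\pi(\ell)}-h_{0,\ell}\|$ is at most $t_\ell$ for $\ell\in I$, by (\ref{eq:psi}), and at most $R\le2t_\ell$ for $\ell\notin I$. Thus $\Delta_\ell\le2t_\ell+\frac12\sum_\pm\|v^\pm_{\pi(\ell)}\|$, which gives $\|\Delta\|\le2\|t\|+D_1$.
\end{proof}

In the remaining lemmas $H$ satisfies (\ref{eq:near}). Decompose its rows as $h_j=p_j+y_j$ with $p_j\in\cA$ and $y_j\in\cA^\perp$, and write $H=P+Y$. Given a linear map $T:\cA^\perp\to\cA$, let $H^\pm$ have rows $p_j\pm Ty_j$. We call $H^+$, $H^-$ and $P$ the three \emph{folds} of $H$.

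\begin{lemma}\label{lem:fold}
The map $T$ can be chosen so that:
\begin{enumerate}
\item[(i)] $\|Y\|_F^2/\nu\le\sum_j\|Ty_j\|^2\le\|Y\|_F^2$;
\item[(ii)] $K\subseteq\conv(G)+\Ball(\sqrt2\,\eps)$ for each fold $G$;
\item[(iii)] $F(P)\le F(H)$ and $F(H^+)+F(H^-)\le2F(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Y=0$, take $T=0$. Otherwise, write the point of $\conv(H)$ nearest to $x_{0,i}$ as $x_{0,i}+b_i+v_i$, with $b_i\in\cA$ and $v_i\in\cA^\perp$. Then $\|b_i\|^2+\|v_i\|^2\le\eps^2$. We first find $T$ such that
\begin{align}
\|Tv_i\|\le\|v_i\|\quad\text{for all }i\le n\,,\qquad\sum_j\|Ty_j\|^2\ge\|Y\|_F^2/\nu\,.\label{eq:T}
\end{align}

Suppose $\nu=\min(r,d)/k$. Send the top $\min(k,\rank Y)$ right singular vectors of $Y$ to orthonormal vectors of $\cA$, and their orthogonal complement to zero. Since $\rank Y\le\min(r,d)$, this gives (\ref{eq:T}).

Suppose instead $\nu k=2k+4\log n$. Let $T_0$ have independent standard Gaussian entries in orthonormal bases. Choose unit vectors $\bar v_i\in\cA^\perp$ with $v_i=\|v_i\|\bar v_i$, and let $Q=\max_i\|T_0\bar v_i\|^2$. Since $\mathbb{E}\exp(\chi_k^2/4)=2^{k/2}$, Jensen's inequality gives $\mathbb{E}Q\le4\log(n2^{k/2})\le\nu k$. Also $\mathbb{E}\sum_j\|T_0y_j\|^2=k\|Y\|_F^2$. Hence some realization has $Q>0$ and $\sum_j\|T_0y_j\|^2\ge Q\|Y\|_F^2/\nu$, and $T=T_0/\sqrt Q$ satisfies (\ref{eq:T}).

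Scaling $T$ down if necessary, we obtain (i). Each fold is the image of $H$ under a linear map $p+y\mapsto p+\sigma Ty$ with $\sigma\in\{-1,0,1\}$. Its hull therefore contains $x_{0,i}+b_i+\sigma Tv_i$, which is within $\sqrt2\,\eps$ of $x_{0,i}$. This gives (ii), by convexity.

For (iii), note that $F(H)^2=F(P)^2+\|Y\|_F^2$. Comparing $p_j\pm Ty_j$ with the projection of $p_j$ onto $K$, the parallelogram law gives
\begin{align}
F(H^+)^2+F(H^-)^2\le2F(P)^2+2\sum_j\|Ty_j\|^2\le2F(H)^2\,.\label{eq:para}
\end{align}
The claim follows by Cauchy--Schwarz.
\end{proof}

We fix this choice of $T$.

\begin{lemma}\label{lem:dilate}
Let $m>0$ satisfy $\zeta:=3\eps/m\le1$. Suppose that the hulls of the three folds contain $c+\Ball(m/2)$ for some $c\in S$. For a matrix $G$, let $\tG$ have rows $c+(1+\zeta)(g_j-c)$. Then $\sd(\tG,H_0)\le4E(m)/\alpha$ for each fold $G$, and (\ref{eq:stable}) holds for this $m$.
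\end{lemma}
\begin{proof}
Write $E=E(m)=\eta+\zeta\sqrt r\,R$. Since $\zeta m/2\ge\sqrt2\,\eps$, Lemmas \ref{lem:ball}(ii) and \ref{lem:fold}(ii) show that the three dilated folds are enclosing. By (\ref{eq:trivial}), every $G\in\reals^{r\times d}$ satisfies
\[
\|\tG-G\|_F\le\zeta\big(F(G)+\sqrt r\,R\big)\,,\qquad F(\tG)\le(1+\zeta)F(G)+\zeta\sqrt r\,R\,.
\]
We combine this with Lemma \ref{lem:fold}(iii), $F(H)\le F_0+\eta$, $F_0\le\sqrt r\,R$ and $\zeta\le1$, and obtain
\[
\|\tH-H\|_F\le2E\,,\qquad F(\widetilde P)\le F_0+2E\,,\qquad\tfrac12\big\{F(\tH^+)+F(\tH^-)\big\}\le F_0+2E\,.
\]
Uniqueness now gives
\[
\sd(\widetilde P,H_0)\le2E/\alpha\,,\qquad\tfrac12\big\{\sd(\tH^+,H_0)+\sd(\tH^-,H_0)\big\}\le2E/\alpha\,,
\]
which proves the first claim.

Apply Lemma \ref{lem:match} to $\tH^\pm$, whose average is $\widetilde P$. Since $D_1,D_2\le2E/\alpha$ and $\theta\ge1$, we get $\|\Delta\|\le10\,\theta E/\alpha$. The half-sum and the half-difference of the two vectors $\tilde h^\pm_{\pi(\ell)}-h_{0,\ell}$ have norm at most $\Delta_\ell$, that is,
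\[
\|\tilde p_{\pi(\ell)}-h_{0,\ell}\|\le\Delta_\ell\,,\qquad(1+\zeta)\|Ty_{\pi(\ell)}\|\le\Delta_\ell\,.
\]
The rows of $\tH$ are $\tilde p_j+(1+\zeta)y_j$. By orthogonality and Lemma \ref{lem:fold}(i), $\cM(H_0,\tH)\le(1+\nu)\|\Delta\|^2$. Since $\alpha\le1$, we conclude that
\[
\cM(H_0,H)^{1/2}\le2E+10\sqrt{2\nu}\,\theta E/\alpha\le17\sqrt\nu\,\theta E/\alpha\,.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:stable}}

If $\eps>\mu/3$, then (\ref{eq:trivial}) gives $\cM(H_0,H)^{1/2}\le\eta+2\sqrt r\,R\le2E(\mu)$, which suffices. If $\eps\le\mu/3$, choose $c$ with $c+\Ball(\mu)\subseteq K$. By Lemmas \ref{lem:fold}(ii) and \ref{lem:ball}(i), the hull of each fold contains the ball with center $c$ and radius $\mu-\sqrt2\,\eps\ge\mu/2$. Lemma \ref{lem:dilate} with $m=\mu$ proves the first statement.

Now assume $E(\mu)\le\alpha\rho/12$. Then $\zeta=3\eps/\mu\le E(\mu)/R\le1/24$, so Lemma \ref{lem:dilate} applies as above. It gives $S\subseteq\conv(\tG)+\Ball(\rho/3)$ for each fold $G$. Choose $c'$ with $c'+\Ball(\rho)\subseteq S$. By Lemma \ref{lem:ball}(i), $\conv(\tG)$ contains $c'+\Ball(2\rho/3)$. Undoing the dilation, $\conv(G)$ contains the ball with center $c+(c'-c)/(1+\zeta)\in S$ and radius $2\rho/(3+3\zeta)\ge\rho/2$. A second application of Lemma \ref{lem:dilate}, with $m=\rho\ge\mu$, completes the proof.\qed

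\subsubsection{Proof of Theorem \ref{thm:main}}

The Hausdorff distance between $\conv(X)$ and $K$ is at most $\delta$, so $|\cD(H,X)^{1/2}-F(H)|\le\sqrt r\,\delta$ for all $H$. Consequently,
\begin{align}
F(\hH_\tau)\le F(H')+2\sqrt r\,\delta\qquad\text{for every $H'$ that is feasible in (\ref{eq:est}).}\label{eq:compare}
\end{align}
For $\tau\le\delta$, the matrix $\hH_\tau$ satisfies the first condition in (\ref{eq:near}) with $\eps=2\delta$.

If $\tau=\delta$, then $H_0$ is feasible and we can take $\eta=2\sqrt r\,\delta$. For $m\in\{\mu,\rho\}$ we have $R/m\ge2$, and so $E(m)\le7\sqrt r\,R\delta/m$. Parts (a) and (b) follow from Theorem \ref{thm:stable}, since $7\cdot17\le120$ and $7\cdot12=84$.

For (c), we construct a feasible matrix near $H_0$. Since $k=\min(r-1,d)$, the rows of $\hH_\tau$ lie in a $k$-dimensional affine subspace $\cA'$. Let $\Pi$ be the orthogonal projection onto $\cA'$. Each $x_i$ is within $\tau$ of $\cA'$, and so each point of $K$ is within $2\delta$ of it.

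Let $c+\Ball(\mu)\subseteq K$, and let $v\in\cA$ be a unit vector. Since $c\pm\mu v\in K$, the component of $v$ normal to $\cA'$ has norm at most $2\delta/\mu\le2/3$. Its parallel component therefore has norm at least $1/2$. It follows that $\Pi(S)$ contains the ball of $\cA'$ with center $\Pi(c)$ and radius $\mu/2$.

Let $H'$ be the dilation of $\Pi(H_0)$ about $\Pi(c)$ by the factor $1+2\delta/\mu$. By Lemma \ref{lem:ball}(ii), applied in $\cA'$, its hull contains every $\Pi(x_i)$. Hence $H'$ is feasible. For $x\in K$ we have $\|\Pi(h_{0,\ell})-x\|\le\|h_{0,\ell}-x\|+2\delta$, and therefore
\[
F(H')\le F_0+2\sqrt r\,\delta+2\sqrt r\,R\delta/\mu\,.
\]
By (\ref{eq:compare}) we can take $\eta=4\sqrt r\,R\delta/\mu$. Then $E(\mu)=10\sqrt r\,R\delta/\mu$, and Theorem \ref{thm:stable} gives (c).\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The upper bounds follow from Theorem \ref{thm:main}(a), with $\nu\le2$, and from (\ref{eq:kappa}). For the lower bounds we construct two factorizations near a given simplex that the data cannot distinguish, and then choose the simplex.

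\subsection{Notations and definitions}

Let $H_*$ have affinely independent rows $h_1,\dots,h_r$, with $r\ge4$, and identify $\aff(H_*)$ with $\reals^{r-1}$. Our data will span this space. The $r$ rows of any enclosing matrix must then lie in it, so uniqueness can be checked in $\reals^{r-1}$.

Facet $j$ is the facet opposite $h_j$, and $a_j$ is the corresponding altitude. Let $\cC_\ell$ be the cone generated by $\{h_j-h_\ell\}_{j\ne\ell}$. We call unit vectors $g_1,\dots,g_r$ \emph{admissible} if each $-g_\ell$ lies in the interior of $\cC_\ell$ and
\begin{align}
\Lambda_{\ell j}:=\<g_\ell,h_\ell-h_j\>\ge\tfrac13\dist(h_\ell-h_j,\cC_\ell)\qquad\text{for all }j\ne\ell\,.\label{eq:adm}
\end{align}
The cones contain no lines, so $\Lambda_{\ell j}>0$ for $j\ne\ell$. We set $\Lambda_{jj}=0$ and $\lambda_j=\sum_\ell\Lambda_{\ell j}$.

For other matrices we denote row $\ell$ by a subscript. Suppose $A$ and $B$ span simplices and $A=MB$, where the rows of $M$ sum to one. A point with barycentric coordinates $q$ with respect to $A$ has coordinates $M^{\sf T}q$ with respect to $B$. Moreover,
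\begin{align}
B_\ell-A_\ell=\sum_{j\ne\ell}M_{\ell j}(B_\ell-B_j)\,.\label{eq:move}
\end{align}

\subsection{Two indistinguishable factorizations}

\begin{lemma}\label{lem:two}
Let $g_1,\dots,g_r$ be admissible and $0<\alpha\le1/(16\sqrt r)$. For a non-empty set $J\subseteq\{2,\dots,r\}$, put
\[
v=\sum_{j\in J}\frac{\lambda_j}{a_j\Lambda_{1j}}\,(h_1-h_j)\ne0\,.
\]
For all sufficiently small $t>0$ there are $\alpha$-unique factorizations $W^\sigma G^\sigma$, $\sigma\in\{0,1\}$, each with $r^2$ data points, such that:
\begin{enumerate}
\item[(i)] as $t\to0$, both matrices $G^\sigma$ tend to $H_*$ and both internal radii tend to $\rho(H_*)$;
\item[(ii)] corresponding data points are at distance at most $2t$;
\item[(iii)] every $\hH\in\reals^{r\times d}$ satisfies $\max_\sigma\cL(G^\sigma,\hH)^{1/2}\ge t\|v\|/(48\alpha\sqrt r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Asymptotic notation refers to $t\to0$, with $H_*$, the $g_\ell$ and $\alpha$ fixed. Set $\beta=16\alpha\sqrt r\le1$. Set also $b_1=1$ and $s_1=1$, and $b_\ell=r-2$ and $s_\ell=-1$ for $\ell\ge2$. Then
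\begin{align}
\sum_{\ell\ne j}\frac1{b_\ell}\le2\quad\text{for all }j\,,\qquad\sum_{\ell\ne j}\frac{s_\ell}{b_\ell}=0\quad\text{for }j\ge2\,.\label{eq:b}
\end{align}

\vspace{0.1cm}
\noindent\emph{Step 1: The construction.} Let $N$ have rows summing to one and off-diagonal entries
\[
N_{\ell j}=\frac{t\,\lambda_j\,s_\ell}{\beta\,a_j\,\Lambda_{\ell j}\,b_\ell}\quad\text{if }j\in J\,,\qquad N_{\ell j}=0\quad\text{if }j\notin J\,.
\]
Put $G^0=H_*$ and $G^1=N^{-1}H_*=H_*+O(t)$. For $i\ne j$, define a probability vector $q^{ji}$ and a point $y^{ji}$ by
\[
q^{ji}_\ell=\frac{\Lambda_{\ell j}\,(1+\beta b_i\mathbf{1}_{\ell=i})}{Z_{ji}}\,,\qquad y^{ji}=\sum_\ell q^{ji}_\ell h_\ell\,,
\]
where $Z_{ji}\ge\lambda_j$ is the normalizing constant. The point $y^{ji}$ does not depend on $t$, and it lies in the relative interior of facet $j$ of $H_*$. Data set $\sigma$ consists of
\begin{itemize}
\item the $r$ points $p_\ell=h_\ell-\sqrt t\,g_\ell$;
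\item the $r(r-1)$ orthogonal projections $x^{ji}$ of $y^{ji}$ onto the hyperplane of facet $j$ of $G^\sigma$.
\end{itemize}
Since $-g_\ell$ is interior to $\cC_\ell$, all the barycentric coordinates of $p_\ell$ with respect to $H_*$ are at least a positive constant times $\sqrt t$. Passing to $G^1$ changes them by $O(t)$. The coordinates of $x^{ji}$ with respect to $G^\sigma$ are $q^{ji}+O(t)$, and the $j$-th is exactly zero. For small $t$, data set $\sigma$ thus lies in $\conv(G^\sigma)$, which defines $W^\sigma$. Claim (i) holds because $p_\ell\to h_\ell$.

\vspace{0.1cm}
\noindent\emph{Step 2: Claims (ii) and (iii).} The $j$-th coordinate of $y^{ji}$ with respect to $G^1$ is $\sum_{\ell\ne j}q^{ji}_\ell N_{\ell j}$. It vanishes for $j\notin J$, and by (\ref{eq:b}) it equals $t\lambda_js_i/(a_jZ_{ji})$ for $j\in J$. The altitudes of $G^1$ are $a_j+o(1)$, so the projection moves $y^{ji}$ by at most $t+o(t)$. This proves (ii).

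By (\ref{eq:move}), $G^1_1-G^0_1=tv/\beta+o(t)$. Suppose that $\cL(G^\sigma,\hH)^{1/2}<t\|v\|/(3\beta)$ for both $\sigma$. For small $t$, each of $r$ fixed disjoint balls around $h_1,\dots,h_r$ contains a row of $\hH$, and hence exactly one. The row near $h_1$ is then within $t\|v\|/(3\beta)$ of both $G^0_1$ and $G^1_1$, which is impossible. This proves (iii).

\vspace{0.1cm}
It remains to prove uniqueness. Fix $\sigma$, write $G=G^\sigma$, and let $K$ and $F$ refer to data set $\sigma$. Suppose that along a sequence $t\to0$ there are enclosing matrices $H$ with
\begin{align}
F(H)<F(G)+\alpha\,\sd(H,G)\,.\label{eq:violate}
\end{align}

\noindent\emph{Step 3: $H$ is close to $G$.} Both hulls contain $K$, so $\sd(H,G)\le F(H)+F(G)$. Together with (\ref{eq:violate}), this gives $\sd(H,G)\le2F(G)/(1-\alpha)=O(\sqrt t)$. Apply Lemma \ref{lem:match} with $H^\pm=H$ and with $G$ in place of $H_0$. Since $\theta(G)$ stays bounded, we get $H\to H_*$ after permuting the rows of $H$.

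We can thus write $G=MH$, where the rows of $M$ sum to one and $M\to I$. For $\ell\ne j$ put
\[
\phi_{\ell j}=\Lambda_{\ell j}M_{\ell j}\,,\qquad\Phi_j=\sum_{\ell\ne j}\phi_{\ell j}\,,\qquad\xi=\sum_j\sum_{\ell\ne j}|\phi_{\ell j}|\,.
\]
Then $\xi\to0$, and $\xi>0$ because (\ref{eq:violate}) excludes $H=G$. The off-diagonal entries of $M$ are $O(\xi)$, so (\ref{eq:move}) gives
\begin{align}
H_\ell-G_\ell=\sum_{j\ne\ell}M_{\ell j}(h_\ell-h_j)+o(\xi)\,.\label{eq:lin}
\end{align}

\noindent\emph{Step 4: The objective grows.} Since $H$ is enclosing, the $j$-th coordinate of $x^{ji}$ with respect to $H$ is non-negative. This reads $\sum_{\ell\ne j}(q^{ji}_\ell+o(1))M_{\ell j}\ge0$, that is,
\[
\Phi_j+\beta b_i\phi_{ij}\ge-o(\xi)\qquad\text{for all }i\ne j\,.
\]
Dividing by $b_i$ and summing over $i$ shows that $\Phi_j\ge-o(\xi)$. The negative parts therefore satisfy $(\phi_{ij})_-\le\Phi_j/(\beta b_i)+o(\xi)$. By (\ref{eq:b}) and $\beta\le1$,
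\[
\sum_{i\ne j}|\phi_{ij}|=\Phi_j+2\sum_{i\ne j}(\phi_{ij})_-\le\frac5\beta\,\Phi_j+o(\xi)\,.
\]
Summing over $j$ gives $\sum_j\Phi_j\ge\beta\xi/5-o(\xi)$.

Next, $(G_\ell-p_\ell)/\sqrt t\to g_\ell$. Every data point $x$ other than $p_\ell$ tends to a point $x_*\in\conv(H_*)\setminus\{h_\ell\}$, and $\<g_\ell,x_*-h_\ell\><0$ because the $\Lambda_{\ell j}$, $j\neq\ell$, are positive. For small $t$ we thus have $\<G_\ell-p_\ell,x-p_\ell\>\le0$ for all data points $x$, so $p_\ell$ is the projection of $G_\ell$ onto $K$. The gradient of $F$ at $G$ therefore has rows $(G_\ell-p_\ell)/F(G)\to g_\ell/\sqrt r$. By convexity of $F$ and (\ref{eq:lin}),
\begin{align}
F(H)-F(G)\ge\frac1{\sqrt r}\sum_j\Phi_j-o(\xi)\ge\frac{16}5\,\alpha\,\xi-o(\xi)\,.\label{eq:grow}
\end{align}

\noindent\emph{Step 5: The hulls move less.} By (\ref{eq:adm}), we can fix $c^{\ell j}\in\cC_\ell$ with $\|h_\ell-h_j-c^{\ell j}\|\le3\Lambda_{\ell j}$. The vector
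\[
c^\ell=\sum_{j\ne\ell}\big\{(M_{\ell j})_+\,c^{\ell j}+(M_{\ell j})_-\,(h_j-h_\ell)\big\}
\]
has the form $\sum_{i\ne\ell}\gamma_i(h_i-h_\ell)$ with $0\le\gamma_i=O(\xi)$. For small $t$, the point $G_\ell+\sum_{i\neq\ell}\gamma_i(G_i-G_\ell)=G_\ell+c^\ell+o(\xi)$ lies in $\conv(G)$. Comparing it with (\ref{eq:lin}), we find
\[
\dist\big(H_\ell,\conv(G)\big)\le3\sum_{j\ne\ell}(\phi_{\ell j})_++o(\xi)\,.
\]
Exchanging $G$ and $H$ reverses the signs in (\ref{eq:lin}). The same argument then bounds $\dist(G_\ell,\conv(H))$ by $3\sum_{j\ne\ell}(\phi_{\ell j})_-+o(\xi)$. Hence $\sd(H,G)\le3\xi+o(\xi)$. Since $16/5>3$, this and (\ref{eq:grow}) contradict (\ref{eq:violate}).
\end{proof}

Suppose that a scale-invariant class $\cF$ contains both factorizations for all small $t$, where we repeat data points if $n>r^2$. Fix such a $t$ and rescale by $\delta/t$. By (ii), the average of the two data matrices is a valid observation under both models. By (iii),
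\begin{align}
\mathcal{R}(\cF,\delta)^{1/2}\ge\frac{\|v\|\,\delta}{48\,\alpha\sqrt r}\,.\label{eq:twopoint}
\end{align}

\subsection{Choice of the simplex}

\noindent\emph{A thin simplex with a flat vertex.} Put $s=4/\Theta$ and $\eps=21/\Gamma$. By (\ref{eq:range}), $\eps\le s\le1$ and $\eps\le1/r$. In $\reals^{r-1}$, take
\[
h_1=0\,,\quad h_2=e_1+se_2+\eps e_3\,,\quad h_3=-e_1+se_2\,,\quad h_4=2e_2\,,\quad h_\ell=e_2+e_{\ell-1}\;\;(\ell\ge5)\,.
\]
All pairwise distances are at most $\sqrt5$. Consider the unit vectors
\[
u_1=-e_2\,,\quad u_2=e_1\,,\quad u_3=-e_1\,,\quad u_4=e_2\,,\quad u_\ell=e_{\ell-1}\;\;(\ell\ge5)\,,
\]
and put $\omega_{\ell j}=\<u_\ell,h_\ell-h_j\>$. Then $\omega_{12}=\omega_{13}=s$, and $\omega_{\ell j}\ge1$ for all other pairs $\ell\ne j$. The matrix with rows $u_1/s,u_2,\dots,u_r$ has operator norm $(1+s^{-2})^{1/2}$. Hence $\theta(H_*)\le\sqrt{10}/s<\Theta$.

The barycentric coordinates of $x\in\reals^{r-1}$ are $w_2=x_3/\eps$, $w_3=w_2-x_1$, $w_\ell=x_{\ell-1}$ for $\ell\ge5$, and
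\[
w_4=\frac12\Big(x_2-s(w_2+w_3)-\sum_{\ell\ge5}w_\ell\Big)\,,\qquad w_1=1-\sum_{\ell\ge2}w_\ell\,.
\]
In particular $a_2=\eps$. Let $\Sigma=\sum_{\ell\ne1,4}\|\nabla w_\ell\|\le2/\eps+r-3$. Then $\|\nabla w_4\|\le(1+\Sigma)/2$ and $\|\nabla w_1\|\le\Sigma+\|\nabla w_4\|$. By (\ref{eq:simplex}), $1/\rho(H_*)\le3\Sigma+1\le9/\eps$, and so $R(H_*)/\rho(H_*)\le9\sqrt5/\eps<\Gamma$.

We next find admissible vectors. We claim that
\begin{align}
\dist(h_\ell-h_j,\cC_\ell)\le\sqrt5\,\omega_{\ell j}\qquad\text{for all }\ell\ne j\,.\label{eq:omega}
\end{align}
When $\omega_{\ell j}\ge1$, this follows from $0\in\cC_\ell$. For the two remaining pairs, it follows from $h_2,h_3\in\cC_1$ and $\|h_2+h_3\|\le\sqrt5\,s$.

Let $u'_\ell$ be the projection of $u_\ell$ onto the cone $-\cC_\ell$. Then $\|u'_\ell\|\le1$ and $\<u'_\ell,h_\ell-h_j\>\ge\omega_{\ell j}>0$. We normalize $u'_\ell$ and move it slightly into the interior of $-\cC_\ell$. This yields unit vectors $g_\ell$ with $\Lambda_{\ell j}\ge\frac34\omega_{\ell j}$. They are admissible by (\ref{eq:omega}), since $4\sqrt5/3<3$.

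Take $J=\{2\}$. We have $\lambda_2\ge\frac34(r-2)\ge3r/8$, $\|h_1-h_2\|\ge1$, and
\[
\Lambda_{12}\le\Lambda_{12}+\Lambda_{13}=-\<g_1,h_2+h_3\>\le\sqrt5\,s\,.
\]
Therefore $\|v\|\ge r/(6s\eps)=r\Theta\Gamma/504$. By Lemma \ref{lem:two}(i) and the upper semicontinuity of $\theta$, both factorizations belong to $\cF(\alpha,\Theta,\Gamma)$ for small $t$. Now (\ref{eq:twopoint}) gives
\[
\mathcal{R}\big(\cF(\alpha,\Theta,\Gamma),\delta\big)^{1/2}\ge\frac{\sqrt r\,\Theta\,\Gamma\,\delta}{25000\,\alpha}\,,
\]
which is the lower bound in (\ref{eq:minimax}).

\vspace{0.1cm}
\noindent\emph{The regular simplex.} For the second class, take $h_\ell=e_\ell\in\reals^r$, so that $\kappa=\sigma_{\max}=1$ and $\rho>1/r$. Let $g_\ell$ point from the centroid to $h_\ell$. Then $\Lambda_{\ell j}=a_j=\sqrt{r/(r-1)}$ for $\ell\neq j$, and the $g_\ell$ are admissible. With $J=\{2,\dots,r\}$ we get $\|v\|=(r-1)^2$. Both factorizations belong to the class for small $t$, and (\ref{eq:twopoint}) bounds the risk below by $(r-1)^4\delta^2/(48^2r\alpha^2)$.\qed

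\begin{remark}\label{rem:polygon}
A similar argument gives non-separable unique factorizations with $r>d+1$. Let $H_0$ be a regular $r$-gon in $\reals^2$, and take as data the $2r$ points $(1-t)h_{0,\ell}+th_{0,\ell\pm1}$. We claim that this factorization is $t$-unique for small $t$.

Otherwise, as in Step 3, there are violating matrices $H\to H_0$ along a sequence $t\to0$, and we can assume $(H-H_0)/\|H-H_0\|_F\to V\ne0$. Since $H$ is enclosing, in the limit $V_\ell$ has non-negative inner product with both outer unit edge normals at $h_{0,\ell}$. By symmetry, row $\ell$ of $\nabla F(H_0)$ is a fixed positive multiple of the sum of these normals. Hence $\<\nabla F(H_0),V\>>0$. But convexity, the violation of uniqueness and $\sd(H,H_0)\le2\|H-H_0\|_F$ give $\<\nabla F(H_0),V\>\le\lim2t=0$, a contradiction.
\end{remark}

\section{Proof of Proposition \ref{prop:structure}}\label{app:structure}

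We use the notation $K,S,F,F_0,\sd$ of Appendix \ref{app:main}.

\vspace{0.1cm}
\noindent(i) Projecting the rows of $H_0$ onto $\aff(X_0)$ gives an enclosing matrix. If some row moved, $F$ would strictly decrease, contrary to (\ref{eq:unique}).

\vspace{0.1cm}
\noindent(ii) Choose $\ell$ with $\dist(h_{0,\ell},K)\le F_0/\sqrt r$. Let $c$ be the projection of $h_{0,\ell}$ onto the convex hull of the other archetypes, and put $v=(h_{0,\ell}-c)/\|h_{0,\ell}-c\|$. Form $H$ by replacing $h_{0,\ell}$ with $h_{0,\ell}+tv$, where $t>0$.

The point $h_{0,\ell}$ lies between $c$ and the new row, so $S\subseteq\conv(H)$. Also $\<v,h_{0,j}-h_{0,\ell}\>\le0$ for all $j$, so the new row is at distance $t$ from $S$. Thus $\sd(H,H_0)=t$, and uniqueness gives
\[
(F_0+\alpha t)^2\le F(H)^2\le F_0^2+2tF_0/\sqrt r+t^2\,.
\]
Letting $t\to\infty$ gives $\alpha\le1$. If the factorization is not separable, then $F_0>0$, and letting $t\to0$ gives $\alpha\le r^{-1/2}$.

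\vspace{0.1cm}
\noindent(iii) By (i), $\mu\le\rho$, with equality if $F_0=0$. Assume $F_0>0$. Let $w$ be the minimal width of $K$ within its affine hull. Choose a unit vector $v$ parallel to this hull and a function $f(x)=\<v,x\>-b$ such that $|f|\le w/2$ on $K$. Let $H^\pm$ be the images of $H_0$ under $x\mapsto x\pm tf(x)v$, where $t>0$ is small.

Every point of $K$ is within $tw/2$ of $\conv(H^\pm)$, and these hulls contain a ball of radius $\rho-O(t)$ about an incenter of $S$. By Lemma \ref{lem:ball}(ii), dilation about this center produces enclosing matrices $\tH^\pm$ with
\[
\|\tH^\pm-H^\pm\|_F\le\frac{tw\sqrt r\,R}{2\rho}+O(t^2)\,.
\]
As in (\ref{eq:para}), $F(H^+)^2+F(H^-)^2\le2F_0^2+O(t^2)$. Since $F_0>0$, this gives $F(H^+)+F(H^-)\le2F_0+O(t^2)$. Adding the uniqueness inequalities for $\tH^+$ and $\tH^-$, we obtain
\[
\alpha\,\sd(\tH^+,H_0)\le tw\sqrt r\,R/\rho+O(t^2)\,.
\]
On the other hand, $\max_S|f|\ge\rho$, and the maximum of $|f|$ on $\conv(\tH^+)\supseteq\conv(H^+)$ is at least $(1+t)\max_S|f|$. Some row of $\tH^+$ is therefore at distance at least $t\rho$ from $S$. Letting $t\to0$ yields $w\ge\alpha\rho^2/(\sqrt r\,R)$.

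By Steinhagen's inequality \cite{Ste22}, the minimal width of a $k$-dimensional convex body is at most $2\sqrt{k+1}$ times its inradius. Since $k+1\le r$, we conclude that $\mu\ge\alpha\rho^2/(2rR)$.\qed

\end{document}
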